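\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Black-Box Transformation for\\ Differentially Private Continual Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gogate, Tomashevsky, and Zhou showed that any tunable streaming algorithm for a bounded, monotone statistic of low sensitivity can be made differentially private under continual release. Their proof combines parallel copies of sparse vector with clipping at a different radius for each copy. We give a short proof of their theorem from the definitions, with the same constants. Our mechanism adds a fixed offset to the estimates, keeps the running sum of their $k$-th powers, and moves up one level whenever this sum passes a random threshold. Privacy is read off from an explicit formula for the distribution of the crossing times. The proof needs no clipping, no per-update noise, and no prior result on differential privacy. The space overhead also drops from one record per level to $O(1)$ words.
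\end{abstract}

\section{Introduction}

A streaming algorithm reads a sequence $D$ of $m$ updates in small space. A tracking algorithm for a statistic $F$ reports, after the $i$-th update, an estimate $\widehat F_i$ of the value $F_i(D)$ on the current prefix. It is \emph{$(\gamma,\kappa,\delta)$-continually accurate} if, for every stream, with probability at least $1-\delta$,
\[
|\widehat F_i-F_i(D)|\le \gamma F_i(D)+\kappa\qquad\text{for all } i\in[m].
\]

\paragraph{Differential privacy and continual release.}
When the updates are sensitive, one asks that the whole sequence of reports be differentially private~\cite{DMNS06,DNPR10,CSS11}. There are two obstacles. The estimates on neighboring streams may differ by an amount proportional to $F_i(D)$, however small the sensitivity of $F$ is. Also, a single update may affect all $m$ estimates.

Gogate, Tomashevsky, and Zhou~\cite{GTZ26} overcame both obstacles for monotone statistics. They run one instance of \textsc{AboveThreshold} for each level of a geometric ladder and clip the estimates separately for each instance. The clipping radius determines the noise, and the noise determines how large the radius must be, so the radii are found from a fixed-point equation. The analysis passes through nine intermediate statements and also uses the privacy and accuracy lemmas for \textsc{AboveThreshold}. This suggests the following question.
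\begin{quote}
\textit{Is there a mechanism with the same guarantees whose privacy can be checked by writing down its output distribution?}
\end{quote}

\subsection{Main Result}

We give such a mechanism. Definitions are in Section~\ref{sec:prelim}, and all logarithms are natural.

\begin{theorem}\label{thm:main}
Let $F$ be a monotone statistic on insertion-only streams with sensitivity $\Delta_F$ and values in $[0,M]$, where $M\ge1$. Let $\mathcal A$ be a tunable algorithm for $F$ with space bound $S_{\mathcal A}$. Given $\gamma,\eps\in(0,1]$, $\delta\in(0,1)$, and $\kappa\ge0$, put
\begin{equation}\label{eq:params}
\begin{aligned}
\ell&:=\log M+1, &\qquad Q&:=\log\frac{6(m+1)\ell}{\gamma\delta},\\
\tau&:=\frac{\eps\gamma^2}{288\,\ell Q}, &\qquad \rho&:=\frac{36(\Delta_F+2\kappa)\,\ell Q}{\eps\gamma}+2\kappa+2.
\end{aligned}
\end{equation}
Then there is a streaming algorithm $\mathcal A'$, using one copy of $\mathcal A$ as a black box, with the following properties.
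\begin{enumerate}
\item \textbf{Privacy.} Its output sequence is $(\eps,\delta)$-differentially private.
\item \textbf{Accuracy.} It is $(\gamma,\rho,\delta)$-continually accurate for $F$.
\item \textbf{Space.} It uses $S_{\mathcal A}(m,\tau,\kappa,\delta/2)+O(1)$ words.
\end{enumerate}
\end{theorem}

This is the main theorem of~\cite[Theorem~1.1]{GTZ26}, with the same hypotheses, space model, $\tau$, and $\rho$. The only change is that the overhead is $O(1)$ words in place of $O(\ell/\gamma)$. We prove it with a different mechanism. The whole argument is in Section~\ref{sec:framework} and relies on no outside result.

\subsection{Framework Overview}

\paragraph{Approximation sensitivity.}
We track $F+c$, where $c=\rho/\gamma$. The permitted error $\gamma F+\rho$ equals $\gamma(F+c)$, so the goal becomes purely multiplicative. The offset also absorbs $\Delta_F$ and $\kappa$: the shifted estimates $X_i=\widehat F_i+c$ on neighboring streams agree up to a factor $e^{10\tau}$. This one bound holds at every scale, so there is nothing to clip.

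\paragraph{Privacy.}
The power sum $W_i=X_1^k+\dots+X_i^k$ first reaches a random threshold at time $i$ exactly when the threshold lies in $(W_{i-1},W_i]$. On a neighboring stream, the two endpoints of this interval \emph{and its length} change by a factor of at most $e^{10k\tau}$. We choose the law of the threshold so that the probability of the interval is a product of three corresponding factors. The control of the length is the reason for using a sum. A running maximum could stand still on one stream while it moves on the other.

\paragraph{Accuracy.}
The root $W_i^{1/k}$ is within a factor $m^{1/k}$ of $\max_{t\le i}X_t$, which is close to $F_i+c$ because $F$ is monotone. For $k=3Q/\gamma$, this factor and the randomness of the thresholds together cost only $e^{\gamma/3}$.

\subsection{Related Work}

\paragraph{Geometric thresholding for monotone statistics.}
Fichtenberger, Henzinger, and Ost~\cite{FHO21} release an exactly known monotone statistic by climbing a geometric ladder with the sparse vector technique~\cite{DNRRV09}; see~\cite{LWY26} for recent work in this direction. We keep their ladder and climb it one level at a time. From~\cite{GTZ26} we take two further steps: running $\mathcal A$ with the same seed on both neighboring streams in the privacy proof, and trapping the statistic between consecutive levels in the accuracy proof.

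\paragraph{Multiplicative sensitivity.}
Measuring sensitivity by ratios is an established idea. Dwork, Su, and Zhang~\cite{DSZ18} add noise to logarithms of truncated $p$-values. The Log-Laplace mechanism of Haney et al.~\cite{HMAGKV17} shifts a count by a constant before perturbing its logarithm, and our offset is the same device.

\paragraph{Sparse vector with Gumbel noise.}
Chaturvedi, Nguyen, and Nguyen~\cite{CNN23} used Gumbel noise in sparse vector. Durfee~\cite[Lemmas~3.2 and~3.3]{Dur23} derived a closed form for the stopping probabilities of this variant from the relation between Gumbel noise and the exponential mechanism, and deduced privacy from it. Our formula~\eqref{eq:law} is his, for queries $\log X_i$, threshold $\log T_j$, and noise scale $1/k$. Thus neither this distribution nor its privacy is new. We sample it directly by inverting its distribution function. This takes one random number per level and makes the formula immediate.

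\paragraph{Black-box privatization of approximation algorithms.}
Blocki et al.~\cite{BGMZ23} privatize a single approximate answer by means of smooth sensitivity. Independently of~\cite{GTZ26}, Cohen et al.~\cite[Section~1.2.1]{CGMS26} outline a continual mechanism for monotone statistics that combines~\cite{BGMZ23} with sketch switching and the target-charging technique~\cite{CL23}. It tolerates adaptively chosen streams, which we do not consider. It keeps a separate sketch for each level, so it does not give the space bound of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{GTZ26}. A stream $D$ is a sequence, fixed in advance, of $m$ entries from $\mathcal U\cup\{\bot\}$, where $\bot$ is an empty update. We write $D\sim D'$, and call the streams \emph{neighboring}, if one arises from the other by replacing a single entry with $\bot$.

\begin{definition}[Monotonicity and sensitivity]
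A statistic $F$ is \emph{monotone} if $F_i(D)$ is nondecreasing in $i$ for every $D$. It has \emph{sensitivity} $\Delta_F$ if $|F_i(D)-F_i(D')|\le\Delta_F$ whenever $D\sim D'$ and $i\in[m]$.
\end{definition}

\begin{definition}[Tunable algorithm]
An algorithm $\mathcal A$ for $F$ is \emph{tunable} with space bound $S_{\mathcal A}$ if, given parameters $(\alpha,\kappa,\delta)$, it is $(\alpha,\kappa,\delta)$-continually accurate and runs in space $S_{\mathcal A}(m,\alpha,\kappa,\delta)$.
\end{definition}

\begin{definition}[Differential privacy]
A mechanism with output sequence $\mathcal M(D)$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal M(D)\in S]\le e^{\eps}\Pr[\mathcal M(D')\in S]+\delta$ for all $D\sim D'$ and all events $S$.
\end{definition}

\paragraph{Space model.}
As in~\cite{GTZ26}, we count words on a real RAM that can sample continuous random variables.

\section{Framework and Analysis}\label{sec:framework}

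\paragraph{Thresholds and parameters.}
With the notation of~\eqref{eq:params}, define the offset, the exponent, the number of levels, and the levels by
\[
c:=\frac{\rho}{\gamma},\qquad k:=\frac{3Q}{\gamma},\qquad N:=\left\lfloor\frac{2\ell}{\gamma}\right\rfloor,\qquad T_j:=c\,e^{j\gamma/2}\quad(j\ge0).
\]
Since $\ell,Q\ge1$, $8\tau c=\eps\gamma\rho/(36\ell Q)$, and $Nk\le 6\ell Q/\gamma^2$, we have
\begin{equation}\label{eq:facts}
\tau\le\frac{\gamma}{288},\qquad \Delta_F+2\kappa\le8\tau c,\qquad Nk\tau\le\frac{\eps}{48}.
\end{equation}
Let $R_1,R_2,\dots$ be independent copies of $U/(1-U)$, where $U$ is uniform on $(0,1)$. Thus
\begin{equation}\label{eq:R}
\Pr[R_j>x]=\frac1{1+x}\qquad(x\ge0).
\end{equation}

\paragraph{The mechanism.}
The algorithm $\mathcal A'$ of Theorem~\ref{thm:main} is the following.

\begin{algorithm}[H]
\caption{\textsc{PowerStream}}
\begin{algorithmic}[1]
\State Start $\mathcal A$ with parameters $(\tau,\kappa,\delta/2)$
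\State $W\gets0$, \ $s\gets0$, \ draw $R_1$
\For{$i=1,\dots,m$}
  \State Pass the $i$-th update to $\mathcal A$ and read its estimate $\widehat F_i$
  \State $W\gets W+|\widehat F_i+c|^k$
  \While{$s<N$ and $W\ge R_{s+1}T_{s+1}^k$}
    \State $s\gets s+1$, \ discard $R_s$, \ draw $R_{s+1}$
  \EndWhile
  \State Release $\bar Y_i\gets T_s-c$
\EndFor
\end{algorithmic}
\end{algorithm}

For a run on $D$, write
\[
F_i:=F_i(D),\qquad G_i:=F_i+c,\qquad X_i:=|\widehat F_i+c|,\qquad W_i:=X_1^k+\dots+X_i^k,
\]
with $W_0=0$. Primes denote the same quantities on $D'$. The \emph{seed} $r$ consists of the random coins of $\mathcal A$ and is independent of the $R_j$. Call $r$ \emph{good for $D$} if $|\widehat F_i-F_i|\le\tau F_i+\kappa$ for all $i$, and \emph{bad for $D$} otherwise. For each $D$, the seed is bad with probability at most $\delta/2$.

\subsection{Privacy}

\begin{lemma}[Shifted estimates]\label{lem:shift}
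If $r$ is good for $D$, then $|X_i-G_i|\le4\tau G_i$ for all $i$. If $r$ is also good for a neighbor $D'$, then $e^{-10\tau}\le X_i/X_i'\le e^{10\tau}$ for all $i$.
\end{lemma}

\begin{proof}
By~\eqref{eq:facts}, $|\widehat F_i+c-G_i|\le\tau F_i+\kappa\le4\tau G_i$. In particular $X_i=\widehat F_i+c>0$, and the first claim follows. For the second, $F_i\le F_i'+\Delta_F$ gives
\[
X_i-X_i'\le 2\tau F_i'+(1+\tau)\Delta_F+2\kappa\le 9\tau G_i'\le10\tau X_i',
\]
where the last two steps use~\eqref{eq:facts} and the first claim for $D'$. Hence $X_i\le e^{10\tau}X_i'$, and the other bound is symmetric.
\end{proof}

\begin{theorem}[Privacy of \textsc{PowerStream}]\label{thm:privacy}
The sequence $\bar Y_1,\dots,\bar Y_m$ is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{proof}
Fix $D\sim D'$ and a seed $r$ that is good for both. For $j\in[N]$, let $t_j$ be the first $i\in[m]$ with $W_i\ge R_jT_j^k$, or $\infty$ if there is none. The level released at time $i$ is the largest $s\le N$ with $t_1,\dots,t_s\le i$. So the output is a fixed function of $(t_1,\dots,t_N)$.

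Since $W_i$ is nondecreasing, \eqref{eq:R} gives $\Pr[t_j>i]=T_j^k/(T_j^k+W_i)$ for $0\le i\le m$. Taking differences,
\begin{equation}\label{eq:law}
\Pr[t_j=i]=\frac{T_j^k\,X_i^k}{(T_j^k+W_{i-1})(T_j^k+W_i)},\qquad
\Pr[t_j=\infty]=\frac{T_j^k}{T_j^k+W_m}.
\end{equation}
Each expression has at most three factors that depend on the stream. By Lemma~\ref{lem:shift}, replacing $D$ with $D'$ multiplies each of them by a number in $[e^{-10k\tau},e^{10k\tau}]$. The $t_j$ are independent, because $t_j$ depends only on $R_j$ once $r$ is fixed. So the probability of any value of $(t_1,\dots,t_N)$ changes by a factor of at most $e^{30Nk\tau}\le e^{\eps}$.

Consequently, for every event $S$ and \emph{every} seed $r$,
\[
\Pr[\bar Y\in S\mid r]\le e^{\eps}\Pr[\bar Y'\in S\mid r]+\mathbf 1[r\text{ is bad for }D]+\mathbf 1[r\text{ is bad for }D'].
\]
Taking expectations over $r$ finishes the proof.
\end{proof}

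\subsection{Accuracy}

\begin{theorem}[Accuracy of \textsc{PowerStream}]\label{thm:accuracy}
For every stream, with probability at least $1-\delta$, we have $|\bar Y_i-F_i|\le\gamma F_i+\rho$ for all $i$.
\end{theorem}

\begin{proof}
By~\eqref{eq:R}, $\Pr[R_j<x]\le x$ and $\Pr[R_j>x]\le1/x$. So, except with probability at most
\[
\frac\delta2+N(m+1)e^{-Q}\le\frac\delta2+\frac\delta3,
\]
the seed is good and $me^{-Q}\le R_j\le e^{Q}$ for all $j\in[N]$. Assume this event. Lemma~\ref{lem:shift} and $4\tau\le\gamma/72$ put each $X_i$ within a factor $e^{\gamma/6}$ of $G_i$. As $G_i$ is nondecreasing,
\[
(e^{-\gamma/6}G_i)^k\le W_i\le m\,(e^{\gamma/6}G_i)^k.
\]
Let $s$ be the level released at time $i$. We take $k$-th roots, using $e^{Q/k}=e^{\gamma/3}$.
\begin{itemize}
\item If $s>0$, then $me^{-Q}T_s^k\le R_sT_s^k\le W_i$, so $T_s\le e^{\gamma/2}G_i$. This also holds for $s=0$, since $T_0=c\le G_i$.
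\item If $s<N$, then $e^{Q}T_{s+1}^k\ge R_{s+1}T_{s+1}^k>W_i$, so $T_{s+1}\ge e^{-\gamma/2}G_i$. This also holds for $s=N$, since $c,M\ge1$ give $T_{N+1}\ge ce^{\ell}\ge 2cM\ge c+M\ge G_i$.
\end{itemize}
Since $T_s=e^{-\gamma/2}T_{s+1}$ and $\gamma\le1$, we obtain
\[
(1-\gamma)G_i\le e^{-\gamma}G_i\le T_s\le e^{\gamma/2}G_i\le(1+\gamma)G_i.
\]
Therefore $|\bar Y_i-F_i|=|T_s-G_i|\le\gamma G_i=\gamma F_i+\rho$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy and accuracy are Theorems~\ref{thm:privacy} and~\ref{thm:accuracy}. Besides one copy of $\mathcal A$ with parameters $(\tau,\kappa,\delta/2)$, the mechanism stores only $W$, $s$, $R_{s+1}$, and a constant number of parameters.
\end{proof}

The space bound does not depend on packing large powers into a word. One may store $\log W$ instead of $W$ and compare it with $\log R_{s+1}+k\log T_{s+1}$.

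\section{Applications}

Since $\tau$ and $\rho$ are unchanged, Theorem~\ref{thm:main} can replace the main theorem of~\cite{GTZ26} in the applications given there. We record one example. B\l asiok~\cite{Bla20} gives an $(\alpha,0,\delta)$-continually accurate algorithm for the number of distinct elements from a universe of size $n$, using $O(\alpha^{-2}(\log\log n+\log(1/\delta))+\log n)$ bits.

\begin{corollary}
Let $\gamma,\eps\in(0,1]$ and $\delta\in(0,1)$, and define $\ell$ and $Q$ by~\eqref{eq:params} with $M=m$. The number of distinct elements has an $(\eps,\delta)$-differentially private and $(\gamma,\,36\ell Q/(\eps\gamma)+2,\,\delta)$-continually accurate algorithm that stores $O(1)$ words and a further
\[
O\!\left(\frac{\ell^2Q^2}{\eps^2\gamma^4}\Bigl(\log\log n+\log\frac2\delta\Bigr)+\log n\right)\text{ bits}.
\]
\end{corollary}

\begin{proof}
The statistic is monotone, lies in $[0,m]$, and has sensitivity $1$. Apply Theorem~\ref{thm:main} with $\kappa=0$.
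\end{proof}

\begin{thebibliography}{HMAGKV17}

\bibitem[BGMZ23]{BGMZ23}
J.~Blocki, E.~Grigorescu, T.~Mukherjee, and S.~Zhou.
How to make your approximation algorithm private: A black-box differentially-private transformation for tunable approximation algorithms of functions with low sensitivity.
In \emph{APPROX/RANDOM}, 2023. arXiv:2210.03831.

\bibitem[Bla20]{Bla20}
J.~B\l asiok.
Optimal streaming and tracking distinct elements with high probability.
\emph{ACM Transactions on Algorithms}, 16(1), 2020.

\bibitem[CGMS26]{CGMS26}
E.~Cohen, E.~Gribelyuk, P.~Manurangsi, and U.~Stemmer.
Private and robust algorithms on turnstile streams.
arXiv:2612.36327, 2026.

\bibitem[CL23]{CL23}
E.~Cohen and X.~Lyu.
The target-charging technique for privacy analysis across interactive computations.
In \emph{NeurIPS}, 2023.

\bibitem[CNN23]{CNN23}
A.~Chaturvedi, H.~L.~Nguyen, and T.~Nguyen.
Streaming submodular maximization with differential privacy.
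In \emph{ICML}, 2023. arXiv:2210.14315.

\bibitem[CSS11]{CSS11}
T.-H.~H.~Chan, E.~Shi, and D.~Song.
Private and continual release of statistics.
\emph{ACM Transactions on Information and System Security}, 14(3), 2011.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[DNPR10]{DNPR10}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N.~Rothblum.
Differential privacy under continual observation.
In \emph{STOC}, 2010.

\bibitem[DNRRV09]{DNRRV09}
C.~Dwork, M.~Naor, O.~Reingold, G.~N.~Rothblum, and S.~Vadhan.
On the complexity of differentially private data release: Efficient algorithms and hardness results.
In \emph{STOC}, 2009.

\bibitem[DSZ18]{DSZ18}
C.~Dwork, W.~J.~Su, and L.~Zhang.
Differentially private false discovery rate control.
arXiv:1807.04209, 2018.

\bibitem[Dur23]{Dur23}
D.~Durfee.
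Unbounded differentially private quantile and maximum estimation.
In \emph{NeurIPS}, 2023. arXiv:2305.01177.

\bibitem[FHO21]{FHO21}
H.~Fichtenberger, M.~Henzinger, and W.~Ost.
Differentially private algorithms for graphs under continual observation.
In \emph{ESA}, 2021. arXiv:2106.14756.

\bibitem[GTZ26]{GTZ26}
N.~Gogate, K.~Tomashevsky, and S.~Zhou.
A simple black-box framework for differentially private continual release on data streams.
arXiv:2611.39229, 2026.

\bibitem[HMAGKV17]{HMAGKV17}
S.~Haney, A.~Machanavajjhala, J.~M.~Abowd, M.~Graham, M.~Kutzbach, and L.~Vilhuber.
Utility cost of formal privacy for releasing national employer-employee statistics.
In \emph{SIGMOD}, 2017.

\bibitem[LWY26]{LWY26}
B.~Li, W.~Wang, and P.~Ye.
Differentially private continual release with relative error.
In \emph{ICML}, 2026. arXiv:2608.20230.

\end{thebibliography}

\end{document}
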